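\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\tw}{\operatorname{tw}}
\title{The Dimension of a Permutation Class and\\
the Computational Complexity of the Oredango Puzzle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The rules of Oredango skip empty cells, so the arrangement of gadgets on a board is described by a permutation. To determine which arrangements make the puzzle hard, we assign to every permutation class a geometric dimension $Q\in[1,\infty]$. We prove that $Q$ is finite exactly when the class lacks the long path property of Jel\'inek, Opler and Pek\'arek, and that $Q=1$ exactly when its tree-width grows as $n^{o(1)}$. In particular, every class without the long path property has tree-width $O(n^{1-\delta})$ for some $\delta>0$. Oredango with $n$ circles, grouped into gadgets of bounded size arranged according to the class, can be solved in time $2^{n^{1-1/Q+o(1)}}$. If $Q>1$ and the gadget size is a large enough constant, it is NP-hard under non-uniform reductions.
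\end{abstract}

\section{Introduction}

\emph{Oredango} is a pencil puzzle from the magazine Nikoli. Some cells of a rectangular grid hold circles. The circles are partitioned into \emph{skewers}, which are paths whose consecutive circles lie in cells sharing a side or a corner. A lone circle is a skewer of length zero, and a skewer may carry one integer. The player colors every circle black or white under the following rules:
\begin{enumerate}
\item[(a)] A skewer with an integer has exactly that many black circles.
\item[(b)] No three consecutive circles of a skewer have the same color.
\item[(c)] No three consecutive circles of a row or of a column have the same color, where empty cells are skipped.
\end{enumerate}

Takahata, Minamikawa and Okuno \cite{TMO} proved that Oredango is ASP-complete. Their gadgets communicate across empty cells by rule (c). What matters about the positions of such gadgets is their horizontal and vertical order, that is, a permutation. This paper asks which permutations make the puzzle hard.

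We call a permutation $\pi$ a \emph{plan} of a board, with \emph{gadget size} $b$, if the circles can be distributed among the entries of $\pi$, at most $b$ to each, in the following way. Whenever the position of an entry $f$ exceeds that of an entry $e$ by at least two, no circle of $f$ lies in an earlier column than a circle of $e$. The same holds for values and rows. Every board has a plan with gadget size one: sort its circles once by columns and once by rows. A \emph{permutation class} is a set of permutations closed under taking patterns, that is, under deleting entries. For a class $\C$ and a constant $b$, we study the following problem.
\begin{quote}
Oredango$(\C,b)$\\
\textbf{Instance:} A board with $n$ circles that has a plan in $\C$ with gadget size $b$. The plan need not be given.\\
\textbf{Question:} Does the board have a solution?
\end{quote}

Many pencil puzzles are known to be NP-complete or ASP-complete; see \cite{HD,YS} and, for the related puzzle Nondango, \cite{Rua}. Restrictions to permutation classes have been studied mainly for pattern matching. The central parameter there is the tree-width of the \emph{incidence graph} $G_\pi$, which joins entries with consecutive positions or consecutive values \cite{AR,BKM}. Let $\tw_\C(n)$ be its maximum over the members of $\C$ of length at most $n$.

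A \emph{monotone grid class} is specified by a matrix whose cells are empty, increasing or decreasing. It consists of the permutations whose diagrams can be cut into rows and columns with these contents. Its \emph{cell graph} joins nonempty cells that are consecutive in a row or column, skipping empty cells. A class has the \emph{long path property} (LPP) if it contains monotone grid classes whose cell graphs are arbitrarily long paths. Jel\'inek, Opler and Pek\'arek showed that the LPP forces $\tw_\C(n)=\Omega(\sqrt n)$ \cite{JOP21}, and that a monotone grid class without it has bounded tree-width \cite{JOP20}. The structure of a general class without the LPP is left open in \cite{JOP21,JO}. We know of no earlier bound $O(n^{1-\delta})$ for such classes.

We describe these classes geometrically. For $\pi$ of length $n$, let $W(\pi)$ be the graph with ordered vertices
\[
x_1<\dots<x_n<y_1<\dots<y_n,
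\]
in which consecutive vertices are joined by \emph{links}, and $x_i$ is joined to $y_{\pi(i)}$ by an \emph{arc}. A \emph{placement} puts the vertices at distinct points of the real line in this order. Fix $Q\ge1$. A \emph{chain} is a sequence of steps, each of which either follows an arc at cost $0$ or \emph{slides} from a vertex $u$ to any other vertex $v$ at cost $|u-v|^{1/Q}$. Let $\rho(u,v)$ be the least cost of a chain from $u$ to $v$, and let $N(v,r)=\{u:\rho(v,u)<r\}$ be the \emph{ball} of radius $r$. The placement is \emph{$(Q,K)$-regular} if
\begin{quote}
every ball $N(v,r)$ can be covered by $K$ real intervals of length $r^Q$.
\end{quote}
Informally, the line, glued to itself along the arcs, then behaves like a space-filling curve in dimension $Q$. We call $Q$ \emph{admissible} for $\C$ if, for some $K$, every member of $\C$ has a $(Q,K)$-regular placement. The \emph{dimension} $\dim\C$ is the infimum of the admissible numbers, or $\infty$ if there are none. This definition is modeled on the regular mappings of David and Semmes \cite{DS} and on conformal dimension \cite{Pan,Car}.

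\begin{thm}\label{th:dim}
Let $\C$ be a permutation class and $Q=\dim\C$.
\begin{enumerate}
\item[(i)] $Q$ is finite if and only if $\C$ does not have the long path property.
\item[(ii)] If $Q$ is finite, then $\tw_\C(n)\le n^{1-1/Q+o(1)}$.
\item[(iii)] If $1<Q<\infty$, then $\tw_\C(n)\ge n^{\frac{Q-1}{Q(2Q-1)}-o(1)}$.
\end{enumerate}
\end{thm}

Thus $\tw_\C(n)\le n^{o(1)}$ if $\dim\C=1$, and otherwise $\tw_\C(n)\ge n^{c}$ for some $c>0$ and all large $n$. Moreover, every class without the LPP has tree-width $O(n^{1-\delta})$ for some $\delta>0$. By \cite{BKM}, its patterns of length $k$ can therefore be counted in any permutation of length $n$ in time $n^{O(k^{1-\delta})}$. Example~\ref{ex} shows that the exponent in (ii) is attained for every integer $Q\ge2$. For Oredango we obtain the following classification.

\begin{thm}\label{th:puzzle}
There is an absolute constant $b_0$ such that the following holds for every permutation class $\C$, with $Q=\dim\C$.
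\begin{enumerate}
\item[(i)] For every fixed $b$, Oredango$(\C,b)$ can be solved in time $2^{n^{1-1/Q+o(1)}}$, plus a polynomial in the input length. For $Q=1$ the first term is $2^{n^{o(1)}}$.
\item[(ii)] If $Q>1$ and $b\ge b_0$, then 1-in-3SAT reduces to Oredango$(\C,b)$ in polynomial time with polynomial advice. The reduction is one-to-one on solutions, and all its skewer lengths and integers are $0$ or $1$.
\end{enumerate}
\end{thm}

Suppose that, for some $\varepsilon>0$, SAT instances of length $m$ have no circuits of size $O(2^{m^\varepsilon})$. Then, for $b\ge b_0$, Oredango$(\C,b)$ is NP-hard under reductions with advice \emph{if and only if} $\dim\C>1$. We use advice because $\C$ is arbitrary and need not be computable. We do not claim polynomial time in dimension one.

\section{Proof of Theorem \ref{th:dim}}

Write $w(\pi)$ for the tree-width of $W(\pi)$, and $w_\C(n)$ for its maximum over the members of $\C$ of length at most $n$. Contracting the arcs gives $G_\pi$ with at most one extra edge, so
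\[
\tw(G_\pi)\le w(\pi)\le 2\tw(G_\pi)+3 .
\]
We may therefore work with $w$. Unless it is called real, an \emph{interval} is a set of consecutive vertices. In a placement, its \emph{length} is the distance between its first and last vertices.

We use two known theorems.
\begin{itemize}
\item \textbf{Marcus--Tardos} \cite{MT}. An $m\times m$ zero-one matrix that avoids a fixed permutation matrix has $O(m)$ ones.
\item \textbf{Kaiser} \cite{Kai}. Consider a finite family of nonempty sets, each a union of at most $s$ intervals. If it has no $h$ pairwise disjoint members, then some set of at most $s^2h$ vertices meets every member.
\end{itemize}

\subsection{Idea of the Proof}

Part (ii) and one direction of (i) follow from packing arguments in a regular placement. The main task is to construct a placement from the absence of long paths. We do so by repeatedly refining a partition of the vertices into intervals. Each refinement must meet three demands.
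\begin{enumerate}
\item[D1:] Every interval is split into boundedly many pieces.
\item[D2:] Every piece is joined by arcs to at most $t$ others, with the same $t$ in all rounds.
\item[D3:] Distances along arcs are stretched by a factor $\lambda\ge2$.
\end{enumerate}
Without the LPP, there are only boundedly many disjoint short routes between far-apart intervals, so Kaiser's theorem lets us cut all of them. This gives D3. The new cuts may violate D2, and repairing one violation may cause others. Lemma~\ref{lem:degree} shows that the whole repair costs only a constant factor inside each interval, which gives D1.

For (iii), we show that small tree-width allows a stretch $\lambda$ with little more than $\lambda$ cuts per interval. The same construction then produces a placement with $Q$ close to one.

\subsection{Consequences of a regular placement}

The first lemma adapts the random-sphere proof of the geometric separator theorem \cite{MTTV,HP}.

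\begin{lem}\label{lem:sep}
If $\pi$ has length $n$ and a $(Q,K)$-regular placement, then $w(\pi)=O(n^{1-1/Q})$, with a constant depending only on $Q$ and $K$.
\end{lem}

\begin{proof}
Put $\gamma=1/(2K(2^Q+1))$, and let $S$ be any set of vertices. We delete $O(n^{1-1/Q})$ vertices so that no component contains more than $(1-\gamma)|S|$ vertices of $S$. If $\gamma|S|\le1$, delete $S$.

Otherwise, let $r^Q>0$ be the least length of an interval containing at least $\gamma|S|$ vertices of $S$, and let $v$ be a vertex of such an interval. The ball $N(v,2r)$ is covered by at most $K(2^Q+1)$ real intervals shorter than $r^Q$. Hence, for every $r'\in(r,2r)$, the ball $N(v,r')$ contains between $\gamma|S|$ and $|S|/2$ vertices of $S$.

Choose $r'$ uniformly at random. No arc leaves $N(v,r')$. A link $e$ of length $\ell_e$ can leave it only if $e$ has an end in $N(v,2r)$, and then it does so with probability at most $p_e=\min\{1,\ell_e^{1/Q}/r\}$. A real interval of length $(2r)^Q$ contains links of total length at most $(2r)^Q$ and meets at most two more. So these links satisfy $\sum p_e^Q\le K(2^Q+2)$, and H\"older's inequality gives $\sum p_e=O(n^{1-1/Q})$. For a suitable $r'$, it suffices to delete one end of each link leaving the ball.

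Repeating this a bounded number of times, on the part of $S$ in the heaviest component, leaves at most $|S|/2$ vertices of $S$ in every component. Such separators for all $S$ bound the tree-width up to a constant factor \cite{HW}.
\end{proof}

Letting an admissible number tend to $\dim\C$ proves (ii).

\begin{lem}\label{lem:flow}
For all $Q,K$ there are constants $D\ge2$ and $c$ with the following property. Suppose that $\pi$ has a $(Q,K)$-regular placement, and that $\varphi$ pairwise disjoint connected vertex sets of $W(\pi)$ all meet each of $D$ fixed disjoint intervals. Then $\varphi\le c\,(w(\pi)+1)^Q$.
\end{lem}

\begin{proof}
Take an integer $D>K(3^Q+2)$. We may assume $\varphi\ge2$, so the $D$ intervals have positive lengths. Let $I$ be the shortest, with length $r^Q$, and let $v\in I$. A real interval of length $(3r)^Q$ meets at most $3^Q+2$ of the $D$ intervals. So one of them is disjoint from $N(v,3r)$.

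Put $g=2w(\pi)+2$ and $m=K\lceil(3g)^Q\rceil$. Cover $N(v,3r)$ by at most $m$ disjoint intervals of length at most $(r/g)^Q$, which we call \emph{tiles}. At most $2m$ of our sets contain a link that leaves a tile. If $\varphi\ge3m$, we can choose $m$ sets that contain no such link.

Each chosen set contains a path from a vertex $u\in I$ to a first vertex $z$ outside $N(v,3r)$. Since $\rho(v,u)\le r$, we have $\rho(u,z)\ge2r$. The last step is a link, so the whole path lies in tiles, and it changes tiles only along arcs. If it meets $j$ tiles, there is a chain from $u$ to $z$ with at most one slide in each, and so $\rho(u,z)\le jr/g$. Hence $j\ge2g$.

The bipartite intersection graph between the chosen sets and the tiles thus has at most $2m$ vertices and at least $2gm$ edges. Its tree-width is therefore at least $g$. On the other hand, take an optimal tree decomposition of $W(\pi)$, and replace each vertex in a bag by the chosen set and the tile containing it, where these exist. This gives a tree decomposition of the intersection graph of width at most $2w(\pi)+1<g$, a contradiction. Thus $\varphi<3m$.
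\end{proof}

\subsection{Strands and long paths}

A \emph{consistent orientation} of the matrix of a monotone grid class gives each row and column a direction, so that every nonempty cell is increasing when read in these directions. When the cell graph is a path, the following facts are known.
\begin{enumerate}
\item[F1:] A consistent orientation exists \cite[Lemma 1]{JOP21}.
\item[F2:] Given one, the entries of any member of the class can be numbered so that the numbers increase along the direction of each row and column \cite[Lemma 6]{JOP21}; see also \cite{AABRV}.
\item[F3:] The class has bounded tree-width \cite[Theorem 3.1]{JOP20}.
\end{enumerate}

\begin{lem}\label{lem:inf}
A class with the LPP has infinite dimension.
\end{lem}

\begin{proof}
Suppose that all its members have $(Q,K)$-regular placements, and take $D$ from Lemma~\ref{lem:flow}. The class contains a monotone grid class whose cell graph is a path occupying at least $D$ rows and columns in total. Fix a consistent orientation. For $r=1,\dots,\varphi$, put an entry with label $r$ in every nonempty cell, so that labels are nondecreasing along the direction of every row and column.

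The resulting permutation is in the grid class. For each $r$, the vertices of the entries labeled $r$ form a connected set that meets the interval of every occupied row and column. As $\varphi$ is arbitrary, Lemma~\ref{lem:flow} contradicts F3.
\end{proof}

An \emph{$\ell$-strand} is a connected vertex set of $W(\pi)$ that is a union of at most $\ell$ intervals.

\begin{lem}\label{lem:ramsey}
If $\C$ does not have the LPP, there are an integer $k$ and a function $R$ such that, for all $\ell$ and $\pi\in\C$, no $R(\ell)$ pairwise disjoint $\ell$-strands all meet each of $k$ fixed disjoint intervals.
\end{lem}

\begin{proof}
Suppose otherwise. For every $k$ there is then an $\ell$ for which arbitrarily large such families exist, with intervals $I_1,\dots,I_k$. Discard a strand containing the link $x_ny_1$, if there is one. Number the strands, and write the maximal intervals of strand $r$ as $J^r_1<J^r_2<\cdots$.

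The \emph{type} of a strand records how many maximal intervals it has, which of them consist of $x$-vertices, which pairs are joined by arcs, and which meet each $I_i$. The \emph{color} of a pair $r<r'$ records the relative order of their intervals. By Ramsey's theorem and the pigeonhole principle, one type and one color are shared by families of $h$ strands for arbitrarily large $h>\ell+2$.

In such a family, each sequence $J^1_a,\dots,J^h_a$ is monotone. For consecutive indices $a,a+1$, either every $J_a^r$ precedes every $J^{r'}_{a+1}$, or they \emph{alternate}:
\[
J^1_a<J^1_{a+1}<J^2_a<J^2_{a+1}<\cdots,
\]
possibly with the numbering of the strands reversed. Group the indices into maximal runs $a,\dots,a'$ in which consecutive indices alternate. All sequences of a run have the same direction. If they increase, then
$J^1_{a'}<J^2_{a'-1}<\dots<J_a^{1+a'-a}$.
Since all pairs have the same color, $J^r_{a'}<J^{r'}_a$ for all $r<r'$. The decreasing case is symmetric.

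Thus each run occupies an interval, its \emph{zone}, in which the strands appear one after another in increasing or decreasing order. Different zones are disjoint. Each $I_i$ contains the whole part of strand $2$ in some zone, so there are at least $k$ zones. The arcs recorded in the type form a connected bipartite graph between $x$-zones and $y$-zones. It contains a path or a star with $k'$ edges, where $k'\to\infty$ as $k\to\infty$.

Take the zones of this path or star as columns and rows, directed by the order of the strands. For each of its edges, put a monotone cell for which this orientation is consistent. The cell graph is a path with $k'$ cells. Given a member of this grid class of length at most $h$, number its entries as in F2, and map the $r$-th entry to an arc of strand $r$ in the same cell. This exhibits it as a pattern of $\pi$. Since $h$ is arbitrarily large, $\C$ contains the grid class. Hence $\C$ has the LPP.
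\end{proof}

\subsection{Refinements of bounded degree}

From here to the end of the proof, $\C$ does not have the LPP, and $k,R$ are as in Lemma~\ref{lem:ramsey}. In particular, $\C$ omits some permutation. By the Marcus--Tardos theorem there is an integer $\mu\ge1$ such that, among any $m$ disjoint intervals of $W(\pi)$ with $\pi\in\C$, at most $\mu m$ pairs are joined by arcs. Put $t=16\mu$.

A \emph{partition} $\PP$ divides the vertices into intervals called \emph{blocks}. Its \emph{cuts} are the links between different blocks. Its \emph{block graph} joins two distinct blocks if an \emph{arc} joins them. The \emph{degree} of $\PP$ is the maximum degree of this graph, and $d_\PP(u,v)$ is the distance in it between the blocks of $u$ and $v$. If the degree is at most $t$, then at most $(t+1)^j$ blocks lie within distance $j$ of a given block.

Partitions of bounded degree were obtained from the Marcus--Tardos theorem by Guillemot and Marx \cite{GM}. We need in addition to prescribe cuts and to control the number of pieces inside every block.

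\begin{lem}\label{lem:degree}
There is a constant $c_0\ge1$ with the following property. Let $\pi\in\C$, let $\PP$ have degree at most $t$, and let $X$ be a set of links with at most $M$ inside each block, where $M\ge1$. Then $\PP$ has a refinement of degree at most $t$ that cuts every link of $X$ and divides each block into at most $c_0M$ pieces.
\end{lem}

\begin{proof}
Among the refinements of degree at most $t$ that cut $X$, choose $\RR$ with the fewest blocks. One exists, because the partition into singletons has degree one. We call the blocks of $\RR$ \emph{pieces}.

A piece is \emph{forced} if it is the last in its block of $\PP$, or if the link after it is in $X$. Each block contains at most $2M$ forced pieces. Merging an unforced piece with its successor does not increase the degree of any other piece. By minimality, the degrees of these two pieces therefore sum to more than $t$.

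Let $\Gamma$ be the block graph of $\RR$, with edges added between consecutive pieces of the same block of $\PP$. Its maximum degree is at most $t+2$. Let $S$ be a set of pieces, at most half of them forced, and let $S^+$ consist of the pieces within $\Gamma$-distance two of $S$. Add the degree inequalities for the unforced pieces of $S$. Each edge that is counted lies inside $S^+$ and is counted at most four times. Hence $t|S|/2\le4\mu|S^+|$, that is,
\begin{equation}\label{eq:double}
|S^+|\ge2|S|.
\end{equation}

Let $B$ be a block of $\PP$ with the largest number $m$ of pieces. Fix $j$ with $2^j\ge(t+1)^k+1$, and put $a=(t+1)^{2j}$. Let $S_i$ be the set of pieces within $\Gamma$-distance $2i$ of the pieces of $B$. The set $S_j$ lies in at most $a$ blocks of $\PP$, so it has at most $2Ma$ forced pieces.

Suppose $m\ge4Ma$. Then \eqref{eq:double} applies to $S_0,\dots,S_{j-1}$ and gives $|S_j|\ge2^jm$. The blocks within distance $k$ of $B$ contain at most $(t+1)^km$ pieces. So at least $m$ pieces of $S_j$ lie in blocks farther from $B$.

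Join each of $m$ such pieces to $B$ by a path of $\Gamma$ with at most $2j$ edges. The union of the pieces on a path is a $(2j+1)$-strand that meets at least $k$ of those $a$ blocks. Two paths that intersect start within $\Gamma$-distance $4j$ of each other. So at least $m/(t+3)^{4j}$ of the strands are pairwise disjoint. Classifying them by the set of blocks they meet, Lemma~\ref{lem:ramsey} gives
\[
m\le(t+3)^{4j}\,2^a\,R(2j+1).
\]
Take $c_0$ to be the larger of this constant and $4a$.
\end{proof}

\subsection{Construction of a regular placement}

The induction in the next lemma is a form of Frink's chain argument \cite{Fri}.

\begin{lem}\label{lem:place}
Let $M,D\ge1$ and $\lambda\ge2$ be integers. Suppose that for every $\pi\in\C$ and every partition $\PP$ of degree at most $t$ there is a set $X$ of links, at most $M$ inside each block, such that every refinement $\RR$ of $\PP$ cutting $X$ satisfies
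\begin{equation}\label{eq:stretch}
d_\RR(u,v)\le\lambda D\quad\Longrightarrow\quad d_\PP(u,v)\le D .
\end{equation}
Then $Q=\max\{1,\log(4c_0M)/\log\lambda\}$ is admissible for $\C$.
\end{lem}

\begin{proof}
Let $\PP_0$ have a single block. Given $\PP_i$, take its set $X$ and add one link from every block that is not a singleton. Lemma~\ref{lem:degree} gives a refinement $\PP_{i+1}$ of degree at most $t$, with at most $2c_0M\le\lambda^Q/2$ pieces per block. For large $i$, all blocks are singletons. Write $d_i$ for $d_{\PP_i}$.

Give length $\lambda^{-iQ}$ to each link that is first cut in $\PP_i$. This defines a placement. A block of $\PP_i$ has length at most
\[
\sum_{j\ge1}(\lambda^Q/2)^j\lambda^{-(i+j)Q}=\lambda^{-iQ}.
\]
A slide of cost less than $\lambda^{-i}$ crosses no cut of $\PP_i$. We claim that
\begin{equation}\label{eq:frink}
\rho(u,v)<\lambda^{-i}\quad\Longrightarrow\quad d_i(u,v)\le\lambda D .
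\end{equation}
If $\PP_i$ consists of singletons, a chain of this cost has no slides, and so $d_i(u,v)\le1$. We proceed by downward induction on $i$.

Take a chain of cost less than $\lambda^{-i}$. Remove its longest initial part of cost less than $\lambda^{-i-1}$, together with the following slide if there is one, and repeat. A part and its following slide cost at least $\lambda^{-i-1}$ together. So the chain consists of at most $\lambda$ parts separated by single slides. By induction and \eqref{eq:stretch}, the ends of each part are at $d_i$-distance at most $D$. Each separating slide stays in a block of $\PP_i$. This proves \eqref{eq:frink}.

If $\lambda^{-i-1}<r\le\lambda^{-i}$, a ball of radius $r$ therefore lies in at most $(t+1)^{\lambda D}$ blocks of $\PP_i$, each of length less than $\lambda^Qr^Q$. If $r>1$, one real interval of length $r^Q$ covers all vertices. So the placement is $(Q,K)$-regular with $K=\lceil\lambda^Q\rceil(t+1)^{\lambda D}$.
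\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dim}(i)]
By Lemma~\ref{lem:inf}, it remains to verify the hypothesis of Lemma~\ref{lem:place}. We take $\lambda=2$ and $D=k$. Let $\PP$ have degree at most $t$, and put $a=(t+1)^{2k}$.

For each block $B$, consider the $2k$-strands that lie in the blocks within distance $2k$ of $B$ and meet at least $k$ blocks. By Lemma~\ref{lem:ramsey}, no $2^aR(2k)$ of them are pairwise disjoint. By Kaiser's theorem, we can mark boundedly many vertices in these blocks so that each of these strands contains a marked vertex. Do this for every $B$, and let $X$ consist of all links at marked vertices. A block receives marks for at most $a$ choices of $B$, so it contains boundedly many links of $X$.

Let $\RR$ be a refinement cutting $X$. Suppose that $d_\RR(u,v)\le2k$ but $d_\PP(u,v)\ge k+1$. The inner blocks of a shortest path from $u$ to $v$ in the block graph of $\RR$ form a $2k$-strand. It meets at least $k$ blocks of $\PP$, all within distance $2k$ of the block of $u$. So it contains a marked vertex. That vertex is a singleton block of $\RR$ and has degree one, so it cannot be an inner block of a path. This contradiction proves \eqref{eq:stretch}.
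\end{proof}

\subsection{Lower bound on tree-width}

\begin{proof}[Proof of Theorem \ref{th:dim}(iii)]
Fix an admissible $Q'$ with its constant $K$, and take $D$ from Lemma~\ref{lem:flow} for $Q',K$. Put $a=(t+1)^D$. Suppose that $\beta>0$ and that $w_\C(m)\le m^\beta$ for infinitely many $m$. With $\alpha=\beta Q'$, we will show that
\begin{equation}\label{eq:alpha}
\alpha\ge\frac{Q-1}{2Q-1}.
\end{equation}
Since $Q'$ can be arbitrarily close to $Q$, this proves (iii). We may assume $\alpha<1/2$. Take a large $m$ with $w_\C(m)\le m^\beta$, and put
\[
s=\lceil c_1m^\alpha\rceil,\qquad h=\lfloor m/(3s^2)\rfloor,
\]
where the constant $c_1$, independent of $m$, is chosen below.

Let $\pi\in\C$, let $\PP$ have degree at most $t$, and let $B$ be a block. Let $U$ be the union of the blocks within distance $D$ of $B$, and $T$ the union of those at distance exactly $D$. A \emph{crossing} is a path of $W(\pi)$ from $B$ to $T$ that stays in $U$ and uses no cut of $\PP$. A \emph{barrier} is a pair $(Z,F)$, where $Z\subseteq U$ is a union of at most $s$ intervals and $F$ is a set of at most $s$ links, such that every crossing meets $Z$ or uses a link of $F$.

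\medskip\noindent
\emph{Claim. There are $h$ barriers, not necessarily distinct, whose sets $Z$ are pairwise disjoint.}

Suppose not. Then no barrier has $Z=\emptyset$, and by Kaiser's theorem some $Y\subseteq U$ with $|Y|\le s^2h$ meets the set $Z$ of every barrier. Divide the blocks in $U$ into pieces by cutting the links at the vertices of $Y$. There are at most $a+2s^2h\le m$ pieces. Let $\Gamma$ join two pieces if they are joined by an arc, or by a link that is not a cut of $\PP$. Take a largest family of disjoint paths in $\Gamma$ from pieces of $B$ to pieces of $T$, and let $\varphi$ be its size.

Choose an arc for each step of these paths that is not along a link. The chosen arcs form a pattern $\sigma\in\C$ of length at most $m$. Between two consecutive chosen arcs, a path runs through an interval that no other path meets. So, for each path, the ends of its chosen arcs form a connected set in $W(\sigma)$. This set meets at least $D$ of the at most $a$ blocks in $U$. Classifying the paths by these blocks and applying Lemma~\ref{lem:flow} to $\sigma$, we obtain
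\[
\varphi\le2^ac\,(m^\beta+1)^{Q'}\le s/4,
\]
for a suitable $c_1$.

By Menger's theorem, some $\varphi$ pieces meet all paths from $B$ to $T$ in $\Gamma$. Let $Z$ be the union of those among them that avoid $Y$. Each of the others is a singleton $\{y\}$ with $y\in Y$. For each such $y$, put into $F$ the links at $y$ and at the other end of its arc. A crossing has at least three vertices, since $D\ge2$, and the arcs form a matching. So a crossing through $y$ uses one of these at most four links. Thus $(Z,F)$ is a barrier with $Z\cap Y=\emptyset$. This contradiction proves the claim.

\medskip
For every $B$, take $h$ barriers as in the claim. Put into $X$ those links inside $U$ that belong to one of the sets $F$ or leave one of the sets $Z$. Each block receives at most $M=3ahs$ links.

Let $\RR$ be a refinement cutting $X$, and suppose $u\in B$ and $d_\PP(u,v)>D$. The blocks of any path from $u$ to $v$ in the block graph of $\RR$ contain a crossing that uses no link of $X$. This crossing meets $h$ disjoint sets $Z$, each a union of blocks of $\RR$. Hence $d_\RR(u,v)\ge h-1$, and \eqref{eq:stretch} holds with $\lambda=\lfloor(h-2)/D\rfloor$.

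Now $M=O(m^{1-\alpha})$ and $\lambda=\Omega(m^{1-2\alpha})$, while $c_0$ does not depend on $m$. Letting $m\to\infty$ in Lemma~\ref{lem:place} gives $Q\le(1-\alpha)/(1-2\alpha)$. This is \eqref{eq:alpha}, and the proof of Theorem~\ref{th:dim} is complete.
\end{proof}

\begin{example}\label{ex}
Fix an integer $d\ge2$. Number the $m=2^{jd}$ points of the grid $\{1,\dots,2^j\}^d$ in Hilbert order \cite{AN}. Consecutive points are then adjacent, and every dyadic subcube is numbered consecutively. So points whose numbers differ by $\ell$ are at distance $O(\ell^{1/d})$.

Form a permutation with one entry for each ordered pair $(u,v)$ of equal or adjacent points. Order the positions by the number of $u$ and the values by the number of $v$, breaking ties arbitrarily. Place the $x$-vertices belonging to point number $i$ in $[i,i+1)$, and its $y$-vertices in $[2m+i,2m+i+1)$, at multiples of $1/(2d+1)$.

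An arc moves at most one step in the grid. A slide has cost $\Omega(1)$ and moves at most a constant times its cost. So a ball of radius $r$ stays in $O(1)$ dyadic cubes of side $O(r+1)$. It is covered by $O(1)$ real intervals of length $r^d$ if $r\ge1$, and it has $O(1)$ vertices if $r<1$. The placement is therefore $(d,K)$-regular with $K$ independent of $j$, and so is its restriction to any pattern.

Let $\C$ consist of all these patterns, for all $j$. Contracting the vertices belonging to each point shows that the grid, whose tree-width is $\Omega(m^{1-1/d})$, is a minor of $W(\pi)$. By Lemma~\ref{lem:sep}, $\dim\C=d$ and $\tw_\C(n)=\Theta(n^{1-1/d})$. So the exponent in (ii) is attained, and finite dimension in (i) cannot be replaced by bounded tree-width.
\end{example}

\section{Proof of Theorem \ref{th:puzzle}}

\subsection{Algorithm}

If $Q=\infty$, exhaustive search proves (i). Otherwise $\C$ omits some permutation $\tau$. Let $\pi\in\C$ be a plan of the board. Deleting the entries without circles leaves a plan, so we may assume that every entry has a circle. Put $w=\tw_\C(n)+1$. Let $H$ be the graph joining two circles when they are consecutive in a row, a column or a skewer. Its maximum degree is at most six.

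A \emph{carving} of a graph is a rooted binary tree whose leaves are the vertices. Its \emph{width} is the largest number of edges leaving the leaf set of a subtree. For graphs of bounded degree, the least width is within a constant factor of the tree-width, and a tree decomposition can be converted into such a carving in polynomial time.

\begin{lem}\label{lem:carve}
$H$ has a carving of width $O(w)$.
\end{lem}

\begin{proof}
First we show that the board avoids a fixed pattern. Suppose that a circle $u$ is strictly to the left of a circle $v$, but that their entries have positions $p\ge q$, respectively. Every circle in a column strictly between them belongs to a position in $[p-1,q+1]$, so there are at most $3b$ such circles. The same holds for rows. Let $\tau'$ be obtained from $\tau$ by replacing each entry with an increasing run of $6b+1$ entries. If the circles contained $\tau'$, the middle circles of the runs would give a copy of $\tau$ in $\pi$. So they avoid $\tau'$.

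Take a carving of $G_\pi$ of width $O(w)$, and replace each leaf by a tree on its at most $b$ circles. Let $S$ be the set of entries under a node of the original carving. It suffices to show that $O(w)$ edges of $H$ leave the circles of $S$.

Whenever exactly one of the positions $i,i+1$ belongs to $S$, mark the columns of all circles at positions $i-1,i,i+1$. Mark rows in the same way. This marks $O(w)$ lines. If exactly one of two circles belongs to $S$, some marked column lies weakly between them. Indeed, their positions $p<q$ satisfy $p\le i<q$ for such an $i$. If $p\ge i-1$ or $q=i+1$, one of the two circles is in a marked column. Otherwise a circle at position $i$ lies weakly between them. Likewise, some marked row lies weakly between them.

Make each marked line, and each line next to one, a strip by itself. Let the maximal runs of the remaining lines be the other strips. The strips divide the board into rectangles. The matrix of nonempty rectangles avoids $\tau'$, so by the Marcus--Tardos theorem there are $O(w)$ of them.

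Consider an edge of $H$ leaving the circles of $S$. If it belongs to a skewer, both its ends lie in one-cell rectangles. If it belongs to a column, that column is marked and its ends lie in different horizontal strips, so one end is the last circle of its rectangle. Rows are symmetric. Each nonempty rectangle thus accounts for boundedly many such edges.
\end{proof}

We can find a carving of $H$ of width $O(w)$ in time $2^{O(w)}n^{O(1)}$ \cite{RS}, without knowing the plan. For each subtree with leaf set $S$, consider the colorings of $S$ that violate no condition lying entirely inside $S$. Record the colors within distance two of the complement of $S$, and the number of black circles in $S$ on each skewer that leaves $S$.

There are $n^{O(w)}$ possible records. Those of a node can be computed from pairs of records of its children, because every condition involving both children can be checked from them. So the board is decided in time $n^{O(w)}$, and (i) follows from Theorem~\ref{th:dim}(ii).

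\subsection{Arrangement of components}\label{sec:gadget}

Consider a system of Boolean constraints, each on distinct variables, of the forms
\[
\text{``$a,a',a''$ are not all equal'',}\qquad \neg(a\wedge a'),\qquad a\ne a' .
\]
Assume that every variable occurs in it. We turn the system into a board, for any given order of the variables and of the constraints. Black means true. Write $\bullet$ and $\circ$ for lone circles with the integers $1$ and $0$, which must be black and white.

Each variable receives a group of consecutive columns. The group contains a \emph{main} column, a \emph{side} column immediately to its right, and private columns on both sides of this pair, each holding a single circle.

Each constraint receives a group of consecutive rows. Its first row has a \emph{value circle} in the main column of each of its variables. For the three forms, this row reads
\[
a\ a'\ a'',\qquad \bullet\ a\ a',\qquad \bullet\ a\ a'\ \circ,
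\]
where $\bullet$ and $\circ$ lie in private columns of the neighboring variable and count as part of its occurrence. Rule (c) for this row is exactly the constraint. Below it, each occurrence of a variable receives four rows of its own:
\[
\begin{array}{c|c|c|c}
\text{private}&\text{main}&\text{side}&\text{private}\\ \hline
\bullet&p&q&\circ\\
&p'&&\\
&&\bullet&\\
&&\circ&
\end{array}
\]
The circles $q$ and $p'$ form a skewer with the integer $1$. The value circles and $p$ are lone circles without integers.

The first of these rows forces $p\ne q$, and the skewer forces $q\ne p'$. Hence $p=p'$. As in gadget G1 of \cite{TMO}, two equal circles force the opposite color on their neighbors in the column. So all value circles of a variable have the same color $a$, and the colors of $p,p',q$ are determined.

Conversely, with these colors a main column repeats $a,\bar a,\bar a$, and a side column repeats $a,\bullet,\circ$. Both satisfy (c). So the solutions of the board correspond one-to-one to those of the system.

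\subsection{One-to-one reduction}

Let $\dim\C>1$. By Theorem~\ref{th:dim} and the bound for classes with the LPP \cite[Proposition 3]{JOP21}, we have $\tw_\C(n)\ge n^c$ for some $c>0$ and all large $n$. Chekuri and Chuzhoy \cite{CC} proved that every graph of tree-width $w$ has a grid minor of side $w^{\Omega(1)}$. Hence, for every $m\ge2$, there is $\pi\in\C$ of length $m^{O(1)}$ such that $G_\pi$ has the $m\times m$ grid as a minor. The advice consists of $\pi$ and a model of this minor.

Take an instance of 1-in-3SAT with at most $m$ variables and $m$ clauses. The columns of the grid give disjoint connected sets $A_1,\dots,A_m$ in $G_\pi$, and its rows give disjoint connected sets $B_1,\dots,B_m$. Every $A_i$ meets every $B_j$.

Each entry of $A_i$ \emph{hosts} a copy of the $i$-th variable. Each entry of $B_j$ hosts three variables for the literals of the $j$-th clause. Along the edges inside each of these sets, require corresponding copies to be equal. For each literal of clause $j$ on variable $i$, require at one entry of $A_i\cap B_j$ that the literal and the variable be equal or unequal, according to the sign. At one entry of $B_j$, require that the three literals are not all equal and that no two are both true.

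Finally, replace every equality by two inequalities through a new variable, hosted together with one of the original two. The solutions of this system correspond one-to-one to those of the instance. Each constraint involves one entry or two adjacent entries, and each entry is involved in boundedly many constraints.

Give each constraint a host, and assign its occurrences to entries, as follows.
\begin{itemize}
\item If it involves only the entry $e$, host it at $e$ and assign all its occurrences to $e$.
\item If it involves $e$ and the entry in the next position, do the same.
\item Otherwise it involves $e$ and the entry $f$ with the next value. Host it at $f$, and assign each occurrence to the host of its variable.
\end{itemize}

Build the board of Section~\ref{sec:gadget}, ordering the variables by the positions of their hosts and the constraints by the values of their hosts. Suppose an occurrence is assigned to the entry with position $i$ and value $j$. Its variable is then hosted at position $i$ or $i+1$, and its constraint at value $j$ or $j+1$. Giving the circles of each occurrence to its assigned entry therefore makes $\pi$ a plan of the board.

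The gadget size is at most an absolute constant $b_0$, and the board is computed in polynomial time from the instance and the advice. This completes the proof of Theorem~\ref{th:puzzle}.

\begin{thebibliography}{99}\small
\bibitem{AR} S. Ahal and Y. Rabinovich, On complexity of the subpattern problem, \emph{SIAM J. Discrete Math.} 22 (2008).
\bibitem{AN} J. Alber and R. Niedermeier, On multidimensional curves with Hilbert property, \emph{Theory Comput. Syst.} 33 (2000).
\bibitem{AABRV} M. H. Albert, M. D. Atkinson, M. Bouvel, N. Ru\v{s}kuc and V. Vatter, Geometric grid classes of permutations, \emph{Trans. Amer. Math. Soc.} 365 (2013).
\bibitem{BKM} B. A. Berendsohn, L. Kozma and D. Marx, Finding and counting permutations via CSPs, arXiv:1908.04673.
\bibitem{Car} M. Carrasco Piaggio, On the conformal gauge of a compact metric space, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 46 (2013).
\bibitem{CC} C. Chekuri and J. Chuzhoy, Polynomial bounds for the grid-minor theorem, \emph{J. ACM} 63 (2016).
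\bibitem{DS} G. David and S. Semmes, \emph{Fractured Fractals and Broken Dreams}, Oxford University Press, 1997.
\bibitem{Fri} A. H. Frink, Distance functions and the metrization problem, \emph{Bull. Amer. Math. Soc.} 43 (1937).
\bibitem{GM} S. Guillemot and D. Marx, Finding small patterns in permutations in linear time, \emph{SODA} 2014.
\bibitem{HP} S. Har-Peled, A simple proof of the existence of a planar separator, arXiv:1105.0103.
\bibitem{HW} D. J. Harvey and D. R. Wood, Parameters tied to treewidth, \emph{J. Graph Theory} 84 (2017).
\bibitem{HD} R. A. Hearn and E. D. Demaine, \emph{Games, Puzzles, and Computation}, A K Peters, 2009.
\bibitem{JO} V. Jel\'inek and M. Opler, Monadic second-order logic of permutations, arXiv:2511.02386.
\bibitem{JOP20} V. Jel\'inek, M. Opler and J. Pek\'arek, A complexity dichotomy for permutation pattern matching on grid classes, \emph{MFCS} 2020; numbering as in arXiv:2008.04593.
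\bibitem{JOP21} V. Jel\'inek, M. Opler and J. Pek\'arek, Long paths make pattern-counting hard, and deep trees make it harder, \emph{IPEC} 2021; numbering as in arXiv:2111.03479.
\bibitem{Kai} T. Kaiser, Transversals of $d$-intervals, \emph{Discrete Comput. Geom.} 18 (1997).
\bibitem{MT} A. Marcus and G. Tardos, Excluded permutation matrices and the Stanley--Wilf conjecture, \emph{J. Combin. Theory Ser. A} 107 (2004).
\bibitem{MTTV} G. L. Miller, S.-H. Teng, W. Thurston and S. A. Vavasis, Separators for sphere-packings and nearest neighbor graphs, \emph{J. ACM} 44 (1997).
\bibitem{Pan} P. Pansu, Dimension conforme et sph\`ere \`a l'infini des vari\'et\'es \`a courbure n\'egative, \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.} 14 (1989).
\bibitem{RS} N. Robertson and P. D. Seymour, Graph minors XIII: The disjoint paths problem, \emph{J. Combin. Theory Ser. B} 63 (1995).
\bibitem{Rua} S. Ruangwises, Nondango is NP-complete, arXiv:2310.11447.
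\bibitem{TMO} T. Takahata, N. Minamikawa and T. Okuno, Computational complexity and integer programming formulation of the Oredango puzzle, arXiv:2503.10393.
\bibitem{YS} T. Yato and T. Seta, Complexity and completeness of finding another solution and its application to puzzles, \emph{IEICE Trans. Fundamentals} E86-A (2003).
\end{thebibliography}
\end{document}
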